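\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\dV}{\,{\rm d}V}
\newcommand{\dS}{\,{\rm d}S}

\begin{document}

\title{Pointwise stress error analysis of the unstabilized finite cell method on smooth domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Preconditioning makes the Galerkin solution of the finite cell method computable without stabilization. Energy estimates do not tell whether this solution is accurate inside cells with a small volume fraction, which is where peak stresses are often read off. We study this question for the Poisson problem and linear elasticity with natural boundary conditions on smooth domains, discretized by maximally smooth B-splines of any degree on sufficiently fine uniform meshes. Under a curvature condition at the boundary points where a mesh direction is tangent, we prove that the solution is quasi-optimal in $W^{1,\infty}$ for every shift of the mesh, with a constant that is independent of the mesh size and the volume fractions. The condition holds for almost every orientation of a planar domain, and for every orientation of a uniformly convex body with uniformly convex pores. For any smooth three-dimensional domain in almost every orientation, the estimate holds outside a fraction $\varepsilon$ of the shifts, with a constant polynomial in $1/\varepsilon$. Three counterexamples delimit the result. At fixed mesh size and for smooth data, the gradient error can be unbounded over the exceptional shifts, for $C^0$ elements of degree at least three at a circular hole, and for Nitsche's method with the cell-wise eigenvalue penalty.
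\end{abstract}

\section{Introduction}
The Finite Cell Method (FCM, \cite{Parvizian,Schillinger}) restricts a spline or finite element space on a Cartesian mesh to a domain that the mesh does not fit. Much of its use is in the stress analysis of perforated, porous and scanned structures. The quantity of interest is then often the largest stress. It typically occurs on a traction boundary, and therefore in a trimmed cell.

De Prenter, Verhoosel, van Zwieten and van Brummelen \cite{SIPIC} showed that a shape-regular trimmed cell with volume fraction $\eta$ raises the condition number to at least order $\eta^{-(2p+1-2/d)}$, for degree $p$ in dimension $d$. They traced this to small and to almost linearly dependent basis functions, and constructed a preconditioner that targets both. Their main argument for preconditioning is that it leaves the Galerkin solution as it is. This presupposes that the solution is worth keeping on the small cells. With natural boundary conditions, C\'ea's lemma gives an energy error of order $h^p$ for any cut. A small cell hardly contributes to the energy, however, and the resulting bound for the stress error in such a cell is only $h^{p-d/2}\eta^{-1/2}$.

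The closest earlier work falls into four groups:
\begin{itemize}
\item \emph{Preconditioning:} Schwarz, multigrid and deflation techniques have followed \cite{SIPIC}, see \cite{Schwarz,Multigrid,Voet} and the review \cite{Review}. They concern the computation of the solution and do not affect its accuracy.
\item \emph{Stabilization:} Extended B-splines \cite{Hoellig} and the ghost penalty \cite{Burman} tie the solution on a small cell to that on a large one, and thereby change it. Without such measures, Nitsche's method can lose accuracy on sliver cuts \cite{Note,Buffa}.
\item \emph{Stability of trimmed B-splines:} M\"o{\ss}ner and Reif \cite{Moessner} proved that normalized B-splines are uniformly stable on a domain once certain of them have been discarded. Diagonal scaling of the full basis is analyzed in \cite{Voet} for one- and two-dimensional cuts.
\item \emph{Maximum norm estimates:} On fitted quasi-uniform meshes, $W^{1,\infty}$-stability of the Galerkin projection is classical \cite{Rannacher,Schatz}. The proofs use that all supports have comparable volume. Without this, a stable basis does not by itself give a maximum norm bound. Already for the $L^2$-projection onto univariate splines with arbitrary knots, such a bound is a deep theorem \cite{Shadrin}.
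\end{itemize}
We know of no cut-independent pointwise estimate for the unstabilized method.

In this work we prove, for natural boundary conditions on smooth domains, B-splines of maximal smoothness and small $h$, that
\begin{equation}
\|u-u_h\|_{W^{1,\infty}(\Omega)}\le C_*\inf_{v_h\in\mathcal V_h}\|u-v_h\|_{W^{1,\infty}(\Omega)} .
\label{eq:main}
\end{equation}
Here $\mathcal V_h$ is the full trimmed space and $C_*$ depends on neither $h$ nor $\eta$. For smooth $u$, the stresses thus converge at the rate $h^p$ at every point of every trimmed cell. Under a curvature condition, which is generic in two dimensions, this holds for all shifts of the mesh. For general three-dimensional domains in almost every orientation, it holds for all but a prescribed small fraction of the shifts, on which $C_*$ then depends. We show that the exceptional shifts can really occur. Small cells are therefore not only a problem of linear algebra, even in the absence of Dirichlet conditions. We also show that \eqref{eq:main} fails for $C^0$ elements of degree $p\ge3$ on a plate with a circular hole, where it holds for smooth B-splines. The condition number estimate of \cite{SIPIC} is the same for these two spaces.

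The central step of the proof sorts the B-splines into $d+2$ levels, according to the number of directions in which their support is thin. The volumes of overlapping supports can have an arbitrarily large ratio. Starting from a given level other than the last, however, they grow only polynomially along chains that avoid the preceding levels. The last level splits into clusters of bounded size. Pointwise bounds can then be passed from each level to the next.

Section~\ref{sec:method} specifies the method and the assumptions. The trimmed supports are analyzed in Section~\ref{sec:supports}, and \eqref{eq:main} is derived in Section~\ref{sec:max} (Theorem~\ref{thm:main} and Corollary~\ref{cor:generic}). Section~\ref{sec:counter} contains the counterexamples and Section~\ref{sec:conclusion} the conclusions.

\section{The finite cell method with natural boundary conditions}\label{sec:method}

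\subsection{Model problems and discretization}
Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outward normal $n$. For a constant $\varrho\ge0$ we consider
\begin{equation}
-{\rm div}\,\bsig(u)+\varrho u=f\quad\text{in }\Omega,\qquad \bsig(u)\cdot n=g^N\quad\text{on }\Gamma .
\label{eq:problem}
\end{equation}
Either $u$ is scalar and $\bsig(u)=\nabla u$, or $u$ is a displacement and $\bsig(u)=\lambda\,{\rm div}(u)\mathbf I+2\mu\nabla^su$ with constants $\lambda\ge0$, $\mu>0$. The bilinear form is
\[
a(u,v)=\int_\Omega\big(\bsig(u):\nabla v+\varrho\,u\cdot v\big)\dV .
\]

The mesh consists of cubes of side $h\le1$. We call its axes $e_1,\dots,e_d$ the \emph{orientation}, and the position of a vertex modulo $h\mathbb Z^d$ the \emph{shift}. Let $\phi_i$, $i\in\mathbb Z^d$, be the tensor product B-splines of degree $p\ge1$ and class $C^{p-1}$. The open box on which $\phi_i>0$ is denoted by $R_i$, and the closed concentric box of three times the size by $R_i^+$. The \emph{support} of $\phi_i$ is $S_i=R_i\cap\Omega$, and only indices with $S_i\ne\emptyset$ are considered. These B-splines are linearly independent on $\Omega$. They span $\mathcal V_h$, componentwise in the case of elasticity.

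The finite cell solution $u_h\in\mathcal V_h$ is defined, with exact integration, by
\begin{equation}
a(u-u_h,v_h)=0\qquad\forall v_h\in\mathcal V_h .
\label{eq:galerkin}
\end{equation}
If $\varrho=0$, we also require $u-u_h$ to be $L^2$-orthogonal to the constants or rigid motions. In all cases $u\mapsto u_h$ is a linear projection, and $\|u-u_h\|_{H^1(\Omega)}\le C\|u\|_{H^1(\Omega)}$ by the inequalities of Poincar\'e and Korn.

\subsection{Assumptions on the position of the mesh}\label{sec:assumptions}
Fix a smooth function $\psi$ with $\Omega=\{\psi>0\}$ that equals the signed distance near $\Gamma$, has bounded second derivatives, and satisfies $|\nabla\psi|\le1$. Direction $k$ is \emph{transversal} for the index $i$ if $|\partial_k\psi|\ge h$ throughout $R_i^+$, and \emph{tangential} otherwise. Given $\theta\in(0,1]$, the index $i$ is \emph{shallow} if $\sup_{S_i}\psi<\theta h^2$. It is \emph{critical} if it is shallow and has a tangential direction. We work under \emph{either one} of the following assumptions:
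\begin{enumerate}
\item At every $x\in\Gamma$, the second fundamental form of $\Gamma$ is positive or negative definite on the span of those $e_k$ that are tangent to $\Gamma$ at $x$.
\item For the given $\theta$, no index is critical.
\end{enumerate}
Assumption 1 is void at points where no $e_k$ is tangent. It involves neither $h$ nor the shift. Both assumptions permit arbitrarily small volume fractions, and neither requires shape-regular cuts.

We take $h\le h_0$ and $\theta\le\theta_0$, with $h_0$ and $\theta_0$ small enough for finitely many requirements below. Under assumption 1 we set $\theta=\theta_0$. Assumption 2 is preserved when $\theta$ is decreased, so nothing is lost there. The numbers $h_0,\theta_0$ and the generic positive constants $c,C,s$ may depend on $\Omega$, $\psi$, $p$, the coefficients and, under assumption 1, the orientation. They do not depend on $h$, $\theta$ or the shift. We write $X\lesssim Y$ for $X\le C\theta^{-s}Y$.

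\subsection{Regularity and interpolation}
Let $\varrho=1$, and let $z$ solve $a(z,v)=\int_\Omega g\cdot v\dV$ for all $v\in H^1(\Omega)$. We use two classical facts. The first is \cite{ADN}
\begin{equation}
\|z\|_{W^{2,q}(\Omega)}\le C_q\|g\|_{L^q(\Omega)},\qquad 2\le q<\infty .
\label{eq:ADN}
\end{equation}
The second is that $z(x)=\int_\Omega G(x,y)g(y)\,{\rm d}y$, with a Green's function \cite{Krasovskii} or Green's matrix \cite{Solonnikov} for which
\begin{equation}
|\partial_x^\alpha\nabla_yG(x,y)|\le C|x-y|^{1-d-|\alpha|},\qquad|\alpha|\le2 .
\label{eq:green}
\end{equation}

For $y\in\overline\Omega$ let $\Omega_r(y)=\{x\in\Omega:|x-y|<r\}$. Since $\Gamma$ is smooth, there is $r_0\in(0,1]$ such that for $r\le r_0$ this set is star-shaped with respect to a ball of radius $r/4$. The Poincar\'e and Bramble--Hilbert inequalities hold on it with uniform constants \cite{Brenner}.

For each $i$, choose a ball in $\Omega$ of radius $h$ within distance $Ch$ of $S_i$. Given $z$, take its $L^2$-projection onto the affine functions on that ball, and use the $i$-th B-spline coefficient of this affine function as the $i$-th coefficient of $\Pi z\in\mathcal V_h$. The operator $\Pi$ is local, is bounded by local $L^2$-averages, and reproduces affine functions. For a cell $T$, a point $y\in T\cap\Omega$ and $\omega_T=\Omega_{Ch}(y)$, it follows that
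\begin{subequations}\label{eq:interp}\begin{align}
\|z-\Pi z\|_{L^2(T\cap\Omega)}+h\|\nabla(z-\Pi z)\|_{L^2(T\cap\Omega)}&\le Ch^m\|z\|_{H^m(\omega_T)},\qquad m=1,2,\\
\|\Pi z\|_{W^{1,\infty}(T\cap\Omega)}&\le Ch^{-d/2}\|z\|_{H^1(\omega_T)} .
\end{align}\end{subequations}

\section{Analysis of the trimmed supports}\label{sec:supports}
This section uses \emph{mesh coordinates}, in which the vertices form $\mathbb Z^d$. A function $v$ is replaced by $h^{-1}v(x_0+hx)$, with $x_0$ a vertex, so that gradients are preserved. We keep the names of all objects, except that the transform of $\psi$ is called $F$. Thus $|\nabla F|\le1$ and $|\nabla^2F|\le Ch$. Moreover $\phi_i(x)=\prod_kB_{i_k}(x_k)$, where the univariate B-spline $B_j$ is positive on $(j,j+p+1)$.

In Sections~\ref{sec:shape} and \ref{sec:critical} we partition the indices into \emph{blocks} $b=b_1\times\dots\times b_d$, whose members have the same support $S_b$. Grouping basis functions by their supports is familiar from preconditioning \cite{SIPIC,Multigrid}. Each block will have lengths $\ell_1,\dots,\ell_d\in(0,1]$ and a box $Q_b\subset S_b$ inside a single cell, with sides between $c\ell_k$ and $\ell_k$, such that $|S_b|\lesssim|Q_b|$. Furthermore, for each $k$, the projection $X_k$ of $S_b$ onto the $k$-th axis will satisfy one of the following:
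\begin{itemize}
\item[(a)] $b_k=\{j\}$, and every point of $X_k$ is at distance $\lesssim\ell_k$ from the set $\{j,j+p+1\}$.
\item[(b)] The closed convex hull $\widehat X_k$ has length $\lesssim\ell_k$, and $b_k=\{j:\widehat X_k\subset(j,j+p+1)\}$.
\end{itemize}
Two indices or blocks \emph{overlap} if their supports intersect. A \emph{chain} is a sequence in which consecutive members overlap.

\subsection{Shape of the supports}\label{sec:shape}
Let $x^i$ be a maximizer of $F$ on $\overline R_i$, and define the depth and the slopes
\[
t_i=\min\{1,F(x^i)\},\qquad \nu_{i,k}=h+\max_{R_i^+}|\partial_kF|\in[h,2].
\]
The index $i$ is shallow if $t_i<\theta h$. If $i$ and $j$ overlap, then $\overline R_j\subset R_i^+$, and each $\partial_kF$ varies by at most $(\Lambda-2)h$ on $R_i^+\cup R_j^+$, for a constant $\Lambda\ge2$. Hence
\begin{subequations}\begin{align}
|\nu_{i,k}-\nu_{j,k}|&\le(\Lambda-2)h&&\text{if $i$ and $j$ overlap},\label{eq:slow}\\
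|\partial_kF|&\ge\nu_{i,k}/\Lambda\ \text{ on }R_i^+&&\text{if $k$ is transversal},\label{eq:trans}\\
\nu_{i,k}&\le\Lambda h&&\text{if $k$ is tangential}.\label{eq:tang}
\end{align}\end{subequations}
We require $\Lambda\theta_0<\frac12$.

Put $\ell_{i,k}=\min\{1,t_i/\nu_{i,k}\}$. At all $x\in R_i$ with $|x_k-x^i_k|\le\ell_{i,k}/(2d)$ for every $k$, we have $F(x)\ge t_i/2$. Therefore $S_i$ contains a box with sides $\ell_{i,k}/(4d)$ inside a single cell.

If $k$ is transversal, then $x^i_k$ is the end of $[i_k,i_k+p+1]$ towards which $F$ increases. Suppose also that $t_i<1$. Moving a point of $S_i$ to this end increases $F$ by less than $t_i$, so that \eqref{eq:trans} gives
\begin{equation}
|x_k-x^i_k|\le\Lambda t_i/\nu_{i,k}\qquad\forall x\in S_i .
\label{eq:end}
\end{equation}
If $t_i=1$, all $\ell_{i,k}$ are at least $\frac12$. Using \eqref{eq:tang} for the tangential directions, we obtain for \emph{every} index
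\begin{equation}
c\prod_k\min\Big\{1,\frac{t_i}{\nu_{i,k}}\Big\}\le|S_i|\le C\prod_k\min\Big\{1,\frac{t_i+h}{\nu_{i,k}}\Big\}.
\label{eq:volume}
\end{equation}

An index that is not critical forms a block by itself, with $\ell_k=\ell_{i,k}$. Property (a) is trivial if $t_i=1$. Otherwise it follows from \eqref{eq:end} in the transversal directions, and from $\ell_k\ge\theta/\Lambda$ in the tangential ones. Property (a) in all directions implies $|S_b|\lesssim|Q_b|$. Under assumption 2 the construction is now complete.

\subsection{Critical basis functions}\label{sec:critical}
Let assumption 1 hold. For a critical index $i$, the set $J^+=\{k:\nu_{i,k}\le2\Lambda h\}$ contains the tangential directions of $i$ and of all indices that overlap $i$. There is $c_0>0$ such that, for $h_0$ small,
\begin{equation}
\pm(\partial_k\partial_lF)_{k,l\in J^+}\ge c_0h\,\mathbf I\quad\text{on }R_i^+
\label{eq:definite}
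\end{equation}
with one of the two signs. Otherwise there would be a sequence of counterexamples with $c_0\to0$, $h\to0$ and fixed $J^+$, whose boxes shrink in physical coordinates to a point of $\Gamma$. At that point all $e_k$ with $k\in J^+$ are tangent. The Hessian of $\psi$ is then definite on their span, and uniformly so nearby, which is a contradiction. We call $i$ \emph{convex} or \emph{concave} according to whether the sign in \eqref{eq:definite} is positive or negative.

\subsubsection{Convex indices}
Let $i$ be convex, $k$ tangential and $x\in S_i$. On the segment through $x$ in direction $k$, \eqref{eq:definite} yields
\[
0<F(x)\le t_i-\tfrac12c_0h\,(x_k-i_k)(i_k+p+1-x_k).
\]
Thus $x_k$ lies within $Ct_i/h$ of an end of the interval. By \eqref{eq:tang}, property (a) holds with $\ell_k=\ell_{i,k}$, and $i$ again forms a block by itself.

Such a block overlaps no other shallow index. To see this, let $j$ be shallow and not concave, and let $x\in S_j$. For small $\theta_0$, each $x_k$ is at distance less than $\frac12$ from an end of $(j_k,j_k+p+1)$. This is the left end exactly when $\partial_kF(x)<0$. For transversal $k$ that is clear. For tangential $k$, if $x_k$ were near the left end and $\partial_kF(x)\ge0$, then $F$ would exceed $\frac12c_0h>\theta h$ at the right end, and the other end is symmetric. Hence $x$ determines $j$, and two shallow indices that are not concave cannot overlap. A convex index cannot overlap a concave one either, by \eqref{eq:definite} and the choice of $J^+$.

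\subsubsection{Concave indices}
Let $i$ be concave, with set of tangential directions $J$. For $x\in\overline R_i$ write $\delta_k=|x_k-x^i_k|$, and put $g_k=|\partial_kF(x^i)|$. Since $x^i$ maximizes $F$ on a box, $\partial_kF(x^i)(x_k-x^i_k)=-g_k\delta_k$. We pass from $x^i$ to $x$ by changing first the tangential and then the transversal coordinates. Taylor's formula, \eqref{eq:definite} and \eqref{eq:trans} show that $t_i-F(x)$ lies between two constant multiples of
\[
\sum_{k\in J}\big(g_k\delta_k+h\delta_k^2\big)+\sum_{k\notin J}\nu_{i,k}\delta_k .
\]
Set $\ell_k=t_i/(g_k+\sqrt{t_ih})$ for $k\in J$ and $\ell_k=t_i/\nu_{i,k}$ for $k\notin J$. Then $\ell_k\le\sqrt\theta$, and
\begin{equation}
\{x\in R_i:\delta_k\le c\ell_k\ \forall k\}\subset S_i\subset\{x\in R_i:\delta_k\le C\ell_k\ \forall k\}.
\label{eq:cap}
\end{equation}

For any shallow index $i$, call direction $k$ \emph{free} if the hull $\widehat X_k$ of the projection of $S_i$ lies in the open interval $(i_k,i_k+p+1)$. We have $x^i\in\overline S_i$, and $x^i_k$ is an end point whenever $F$ is strictly monotone or strictly convex in direction $k$. Hence only tangential directions of concave indices can be free. For concave $i$ we define the block $b$ by the formula in (b) in the free directions, and by $b_k=\{i_k\}$ in the others. In the latter directions $\widehat X_k$ contains an end point, so (a) follows from \eqref{eq:cap}. The same inclusions provide $Q_b$ and the length bound in (b).

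We must check that $S_j=S_i$ for $j\in b$. Clearly $S_i\subset S_j$. Suppose that $x\in S_j\setminus R_i$. Replacing the coordinates $k\notin J$ of $x$ by those of $x^i$ gives a point $x'\in R_i^+$ with $F(x')\ge F(x)>0$. By concavity, $F>0$ on the segment from $x^i$ to $x'$. The coordinates that are not free stay in $[i_k,i_k+p+1]$ along it, while some free coordinate reaches an end of its interval. The first point at which this happens belongs to $\overline S_i$, contrary to the definition of a free direction. Thus $S_j=S_i$. Consequently $j$ is shallow, has the same free directions as $i$, and generates the same block. The blocks therefore form a partition.

\subsubsection{Clusters}
A \emph{cluster} is a maximal set of shallow blocks that are connected by chains of shallow blocks. Let $N_0=N_0(p,d)$ bound the number of boxes $R_j$ that meet a ball of radius one. Then
\begin{equation}
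\text{every cluster consists of at most $N_0$ blocks.}
\label{eq:cluster}
\end{equation}
Indeed, convex indices are isolated, and all other shallow supports have diameter at most $C\sqrt\theta$, by \eqref{eq:end} and \eqref{eq:cap}. A connected family of $N_0+1$ of them would lie in a ball of radius $(N_0+1)C\sqrt\theta$, which is less than one for small $\theta_0$. This argument also applies under assumption 2, where only \eqref{eq:end} is needed.

\subsection{Stability of the block decomposition}
Let $\mathcal V_b$ be the span of the B-splines in $b$, and write $v=\sum_bv_b$ with $v_b\in\mathcal V_b$. We show that
\begin{equation}
\|v_b\|_{W^{1,\infty}(\Omega)}\lesssim|S_b|^{-1/2}\|v\|_{H^1(Q_b)}\qquad\forall v\in\mathcal V_h .
\label{eq:block}
\end{equation}
The idea of balancing a large dual functional against a small B-spline is that of \cite{Moessner}.

Fix $k$, let $Q$ be the $k$-th side of $Q_b$, and put $\ell=\ell_k$. A univariate polynomial of degree at most $p$ has an expansion $q=\sum_jc_j(q)B_j$ on $\mathbb R$. If $\tau\in Q$ is at bounded distance from $j$, then $|c_j(q)|\le C\sum_{m\le p}|q^{(m)}(\tau)|$. Markov's inequality, applied to $q$ and to $q'$, gives
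\[
|c_j(q)|\le C\ell^{-p}\|q\|_{L^\infty(Q)},\qquad|c_j(q)|\le C\ell^{1-p}\|q\|_{W^{1,\infty}(Q)} .
\]
At distance $\lesssim\ell$ from $\{j,j+p+1\}$ we have $|B_j|\lesssim\ell^p$ and $|B_j'|\lesssim\ell^{p-1}$. In case (a), the operator $E_kq=\sum_{j\in b_k}c_j(q)B_j$ therefore satisfies
\begin{equation}
\|E_kq\|_{L^\infty(X_k)}\lesssim\|q\|_{L^\infty(Q)},\qquad\|(E_kq)'\|_{L^\infty(X_k)}\lesssim\|q\|_{W^{1,\infty}(Q)} .
\label{eq:oned}
\end{equation}
In case (b) we write $E_kq=q-\sum_{j\notin b_k}c_j(q)B_j$. The term $q$ obeys \eqref{eq:oned}, because $\widehat X_k\supset Q$ has length $\lesssim\ell$. For each $B_j$ in the sum that does not vanish on $\widehat X_k$, one of the points $j$ and $j+p+1$ lies in $\widehat X_k$. These terms are thus estimated as in case (a), and \eqref{eq:oned} holds again.

Now let $q$ be the tensor product polynomial that equals $v$ on $Q_b$. All B-splines of $b$ are nonzero on the cell that contains $Q_b$. By local linear independence, $v_b=(E_1\otimes\dots\otimes E_d)q$. Applying \eqref{eq:oned} in one variable at a time, with the second bound for the differentiated variable, gives $\|v_b\|_{W^{1,\infty}(S_b)}\lesssim\|q\|_{W^{1,\infty}(Q_b)}$. Equivalence of norms for $q$ and each $\partial_kq$ on the box, together with $|S_b|\lesssim|Q_b|$, proves \eqref{eq:block}.

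Integrating \eqref{eq:block} over $S_b$, and applying \eqref{eq:block} to $v=v_b$, we obtain respectively
\begin{subequations}\begin{align}
\|v_b\|_{H^1(\Omega)}&\lesssim\|v\|_{H^1(S_b)},\label{eq:stable}\\
\|v_b\|_{W^{1,\infty}(\Omega)}&\lesssim|S_b|^{-1/2}\|v_b\|_{H^1(\Omega)}.\label{eq:flat}
\end{align}\end{subequations}

\subsection{Variation of the support volumes}
Order the slopes of an index as $\nu_i^{(1)}\ge\dots\ge\nu_i^{(d)}$, put $\nu_i^{(d+1)}=h$, and define
\[
\mathcal I_r=\{i:t_i<\theta\nu_i^{(r)}\},\qquad r=1,\dots,d+1 .
\]
These sets decrease with $r$, and $t_i<1$ on $\mathcal I_1$. The last one consists of the shallow indices, so each $\mathcal I_r$ is a union of blocks. For $i\notin\mathcal I_1$, \eqref{eq:volume} gives $|S_i|\ge c\theta^d$.

Let $1\le r\le d$, and let $i,j\in\mathcal I_r$ overlap. We claim that
\begin{equation}
t_j\le t_i+C\nu_i^{(r+1)} .
\label{eq:step}
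\end{equation}
If $\nu_i^{(r)}\le3\Lambda\nu_i^{(r+1)}$, this follows from $t_j<\nu_j^{(r)}\le\nu_i^{(r)}+\Lambda h$, because \eqref{eq:slow} also holds for the ordered slopes. Otherwise, let $P$ be the set of the $r$ directions with the largest slopes for $i$. By \eqref{eq:slow}, $\nu_{j,k}>2\Lambda\nu_i^{(r+1)}$ for $k\in P$ and $\nu_{j,k}<\Lambda\nu_i^{(r+1)}$ for $k\notin P$. So $P$ also carries the $r$ largest slopes of $j$, and by \eqref{eq:tang} its members are transversal for both indices. Take $x\in S_i\cap S_j$ and $k\in P$. By \eqref{eq:end}, the integers $x^i_k$ and $x^j_k$ are both within $\Lambda\theta<\frac12$ of $x_k$, and hence equal. The maximizers $x^i,x^j\in R_i^+$ therefore differ only in directions in which $|\partial_kF|\le\nu_i^{(r+1)}$. This proves \eqref{eq:step}.

Consider a chain of $m$ steps in $\mathcal I_r$ that starts at $i\in\mathcal I_r\setminus\mathcal I_{r+1}$ and ends at $j$. All slopes are at least $h$, so by \eqref{eq:slow} each changes by at most a factor $\Lambda(1+m)$ along the chain. Since $h\le\nu_i^{(r+1)}\le t_i/\theta$, summation of \eqref{eq:step} gives $t_j+h\lesssim(1+m)^2t_i$. Inserting both facts in \eqref{eq:volume}, we arrive at
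\begin{equation}
|S_j|\lesssim(1+m)^{3d}\,|S_i| .
\label{eq:growth}
\end{equation}

\section{Maximum norm analysis}\label{sec:max}
In Sections~\ref{sec:average} and \ref{sec:point} we take $\varrho=1$, so that $a$ is coercive on $H^1(\Omega)$.

\subsection{Bounds on the scale of a cell}\label{sec:average}
We return to physical coordinates. Let $\|u\|_{W^{1,\infty}(\Omega)}\le1$. The aim is to show that
\begin{equation}
\|u_h\|_{H^1(T\cap\Omega)}\lesssim h^{d/2}\qquad\text{for every cell }T.
\label{eq:average}
\end{equation}
As in the fitted theory \cite{NitscheSchatz,Schatz}, we combine duality with a local energy estimate.

Let $H=Kh$, where $K$ is large and will be fixed at the end with $K\lesssim1$. Until then all constants are independent of $K$. If $3H>r_0$, then \eqref{eq:average} follows from the global $H^1$-bound, so we assume $3H\le r_0$. Put $e=u-u_h$ and
\[
E=\sup_{y\in\overline\Omega}H^{-d/2}\|e\|_{H^1(\Omega_H(y))} .
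\]
Fix $y$, write $U=\Omega_{3H}(y)$, and denote means over $U$ by a bar.

Let $g$ be supported in $U$, with zero mean and unit $L^2$-norm, and let $z$ be as in \eqref{eq:ADN}. Then $\|z\|_{H^2(\Omega)}\le C$. By the zero mean and \eqref{eq:green},
\[
|\partial^\alpha z(x)|\le CH^{1+d/2}|x-y|^{-d-1}\qquad\text{for }|\alpha|\le2,\quad|x-y|\ge6H .
\]
Cover $\Omega$ by sets $\Omega_H(y_m)$ whose centers are $H$-separated. From \eqref{eq:galerkin} and \eqref{eq:interp},
\[
\int_Ug\cdot e\dV=a(e,z-\Pi z)\le ChH^{d/2}E\sum_m\|z\|_{H^2(\Omega_{2H}(y_m))}\le ChH^{d/2}E\sum_m\Big(1+\frac{|y_m-y|}{H}\Big)^{-d-1}.
\]
The last sum is bounded, so
\begin{equation}
\|e-\bar e\|_{L^2(U)}\le ChH^{d/2}E .
\label{eq:osc}
\end{equation}
In particular, the means $\bar e$ for two centers at distance at most $H$ differ by at most $ChE$. Any two centers are joined by $C/H$ such steps. Since $\|e\|_{L^2(\Omega)}\le C$, at least one of the means is bounded by $C$. Therefore
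\begin{equation}
\|e\|_{L^2(U)}\le CH^{d/2}(1+E/K).
\label{eq:Ltwo}
\end{equation}

To estimate the gradient, put $v=u_h-\bar u_h\in\mathcal V_h$. By \eqref{eq:osc} and the definition of $E$,
\begin{equation}
H^{-1}\|v\|_{L^2(U)}\le CH^{d/2}(1+E/K),\qquad\|u_h\|_{H^1(U)}+\|e\|_{H^1(U)}\le CH^{d/2}(1+E).
\label{eq:vbounds}
\end{equation}
Let $\omega$ be a cutoff function that equals one on $\Omega_H(y)$, vanishes outside $\Omega_{2H}(y)$, and satisfies $0\le\omega\le1$ and $|\nabla\omega|\le C/H$. Choose points $x_b\in S_b$ and set $\chi=\sum_b\omega(x_b)^2v_b\in\mathcal V_h$. Then
\[
\omega^2v-\chi=\sum_b\big(\omega^2-\omega(x_b)^2\big)v_b .
\]
On $S_b$ the factor in parentheses is at most $C/K$ in modulus, and for large $K$ only blocks with $S_b\subset U$ contribute. The bounded overlap of the supports and \eqref{eq:stable}, rescaled to physical coordinates, give
\begin{equation}
\|\omega^2v-\chi\|_{H^1(\Omega)}\lesssim K^{-1}\|\nabla v\|_{L^2(U)}+H^{-1}\|v\|_{L^2(U)}\lesssim H^{d/2}(1+E/K).
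\label{eq:super}
\end{equation}
By coercivity, the product rule and \eqref{eq:galerkin},
\begin{align*}
c\|\omega v\|_{H^1(\Omega)}^2&\le a(v,\omega^2v)+CH^{-1}\|v\|_{L^2(U)}\big(\|\nabla v\|_{L^2(U)}+H^{-1}\|v\|_{L^2(U)}\big),\\
a(v,\omega^2v)&=a(u,\omega^2v)-a(e,\omega^2v-\chi)-\int_U\bar u_h\cdot\omega^2v\dV .
\end{align*}
By \eqref{eq:vbounds} and \eqref{eq:super}, each of the resulting terms is $\lesssim H^d(1+E)(1+E/K)$. We add \eqref{eq:Ltwo} and take the supremum over $y$ to find
\[
E^2\le C_1(1+E)(1+E/K)\qquad\text{with }1\le C_1\lesssim1 .
\]
Choosing $K\ge2C_1$, we can absorb the quadratic term on the right. Hence $E\lesssim1$, and \eqref{eq:average} follows.

\subsection{Bounds inside small cells}\label{sec:point}
Estimate \eqref{eq:average} compares the energy in a trimmed cell with the volume of the \emph{untrimmed} cell. It thus still permits gradients of order $\eta^{-1/2}$. To exclude these we use mesh coordinates, in which the form reads $a(v,\chi)=\int_\Omega(\bsig(v):\nabla\chi+h^2v\cdot\chi)\dV$. Suppose that $v\in\mathcal V_h$ satisfies
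\begin{equation}
\|v\|_{H^1(T\cap\Omega)}\lesssim1\quad\text{for all cells }T,\qquad|a(v,\chi)|\lesssim\|\chi\|_{W^{1,1}(\Omega)}\quad\text{for all }\chi\in\mathcal V_h .
\label{eq:hyp}
\end{equation}
We prove level by level that
\begin{equation}
\|v_b\|_{W^{1,\infty}(\Omega)}\lesssim1\qquad\text{for every block }b.
\label{eq:point}
\end{equation}
For the blocks outside $\mathcal I_1$ this is immediate from \eqref{eq:block}, because $|S_b|\ge c\theta^d$.

Assume \eqref{eq:point} for all blocks outside $\mathcal I_r$, and put $w=\sum_{b\subset\mathcal I_r}v_b$. Then $\|v-w\|_{W^{1,\infty}(\Omega)}\lesssim1$, so that
\begin{equation}
|a(w,\chi)|\lesssim\|\chi\|_{W^{1,1}(\Omega)}\le C|S_b|^{1/2}\|\chi\|_{H^1(\Omega)}\qquad\forall\chi\in\mathcal V_b .
\label{eq:residual}
\end{equation}
Give each $\mathcal V_b$ the $H^1$ inner product, and let $\mathbf A$ be the symmetric operator that represents $a$ on the Hilbert direct sum of the $\mathcal V_b$ with $b\subset\mathcal I_r$. Functions in their span vanish at distance at least one from $\Gamma$. Integration along the normals bounds their $L^2$-norm by that of their gradient, so $a$ is uniformly $H^1$-coercive on this span in mesh coordinates. By \eqref{eq:stable} and bounded overlap, the spectrum of $\mathbf A$ lies in an interval $[a_0,a_1]$ with $1/a_0\lesssim1$ and $a_0<a_1\le C$.

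Let first $r\le d$. Denote by $m(b,b')$ the number of steps of a shortest chain in $\mathcal I_r$ from $b$ to $b'$, or infinity if there is none. In the series $\mathbf A^{-1}=a_1^{-1}\sum_k(\mathbf I-\mathbf A/a_1)^k$, the terms with $k<m(b,b')$ have no $(b,b')$ entry. This gives the usual decay estimate \cite{Demko}
\[
\|(\mathbf A^{-1})_{bb'}\|\le a_0^{-1}(1-a_0/a_1)^{m(b,b')} .
\]
At most $C(1+m)^d$ blocks have $m(b,b')=m$. For $b\subset\mathcal I_r\setminus\mathcal I_{r+1}$, we conclude from \eqref{eq:residual} and \eqref{eq:growth} that
\[
\|v_b\|_{H^1(\Omega)}\lesssim\sum_{m\ge0}(1-a_0/a_1)^m(1+m)^{d+3d/2}\,|S_b|^{1/2}\lesssim|S_b|^{1/2}.
\]
The volume cancels against that in \eqref{eq:flat}. Hence \eqref{eq:point} holds outside $\mathcal I_{r+1}$.

For $r=d+1$ the operator $\mathbf A$ decouples into clusters. In each $\mathcal V_b$ of a given cluster, choose an $H^1$-orthogonal basis of functions $\chi_\alpha$ with $\|\chi_\alpha\|^2_{H^1(\Omega)}=m_\alpha:=|S_b|$. By \eqref{eq:flat}, $\|\chi_\alpha\|_{W^{1,\infty}(\Omega)}\lesssim1$. The coefficients $w_\beta$ of $w$ in this basis solve
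\[
\sum_\beta\frac{a(\chi_\beta,\chi_\alpha)}{m_\alpha}\,w_\beta=\frac{a(w,\chi_\alpha)}{m_\alpha}.
\]
The matrix entries are $\lesssim1$ in modulus, since the integrals extend over a set of volume at most $m_\alpha$. By \eqref{eq:residual} the same is true of the right-hand side. The matrix is similar to the symmetric matrix $a(\chi_\beta,\chi_\alpha)/\sqrt{m_\alpha m_\beta}$, whose eigenvalues are at least $a_0$. Its size is bounded by \eqref{eq:cluster}, so the reciprocal of its determinant is $\lesssim1$. Cramer's rule gives $|w_\beta|\lesssim1$, which completes the proof of \eqref{eq:point}.

\subsection{The best approximation property}
Let $\varrho=1$ and $\|u\|_{W^{1,\infty}(\Omega)}\le1$ in physical coordinates. By \eqref{eq:average} and \eqref{eq:interp}, $\|\Pi u_h\|_{W^{1,\infty}(\Omega)}\lesssim1$, and the transform of $v=u_h-\Pi u_h$ satisfies the first condition in \eqref{eq:hyp}. It satisfies the second because $a(v,\chi)=a(u-\Pi u_h,\chi)$. Thus \eqref{eq:point} applies, and by linearity
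\begin{equation}
\|u_h\|_{W^{1,\infty}(\Omega)}\lesssim\|u\|_{W^{1,\infty}(\Omega)} .
\label{eq:stability}
\end{equation}

For general $\varrho\ge0$, let $a^1$ be the form with $\varrho=1$, and define $z\in H^1(\Omega)$ by $a^1(z,v)=(1-\varrho)\int_\Omega e\cdot v\dV$ for all $v\in H^1(\Omega)$. Then $u_h$ is the $a^1$-Galerkin projection of $u-z$. From \eqref{eq:stability}, from \eqref{eq:ADN} with $q=2d$, and from the Sobolev and H\"older inequalities,
\[
\|e\|_{W^{1,\infty}(\Omega)}\lesssim\|u\|_{W^{1,\infty}(\Omega)}+\|e\|_{L^\infty(\Omega)}^{1-1/d}\|e\|_{L^2(\Omega)}^{1/d}.
\]
Young's inequality and the global $H^1$-bound extend \eqref{eq:stability} to this case. Finally we apply \eqref{eq:stability} to $u-v_h$, and use standard spline approximation of an extension of $u$. We have proved the following.

\begin{theorem}\label{thm:main}
Consider problem \eqref{eq:problem} on a smooth bounded domain in $\mathbb R^d$, discretized by \eqref{eq:galerkin} with $C^{p-1}$ B-splines of degree $p\ge1$. There are $h_0,C,s>0$, independent of the shift and of $\theta$, such that \eqref{eq:main} holds for all $h\le h_0$ and all $u\in W^{1,\infty}(\Omega)$
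\begin{itemize}
\item with $C_*=C$ for every shift, if assumption 1 holds;
\item with $C_*=C\theta^{-s}$, if assumption 2 holds for some $\theta\in(0,1]$.
\end{itemize}
In both cases $\|\bsig(u)-\bsig(u_h)\|_{L^\infty(\Omega)}\le CC_*h^p\|u\|_{W^{p+1,\infty}(\Omega)}$.
\end{theorem}

\subsection{Typical meshes}
For $d=2$, assumption 1 says that $\pm e_1$ and $\pm e_2$ are regular values of the Gauss map. By Sard's theorem this holds for almost every orientation. If the second fundamental form is definite at every point of $\Gamma$, the assumption holds for all orientations, in any dimension. The orientation enters the constants only through \eqref{eq:definite}. The compactness argument for \eqref{eq:definite} is then unchanged if the orientation varies along the sequence, so the constants are uniform.

Now let $d=3$ and let $\Omega$ be any smooth domain. The map $(x,e)\mapsto n(x)\cdot e$ on $\Gamma\times\mathbb S^2$ is a submersion at its zeros. By parametric transversality, zero is a regular value of each $n\cdot e_k$ for almost every orientation. Fix such an orientation. Then $\{n\cdot e_k=0\}$ is a finite union of smooth closed curves, and the distance of $x\in\Gamma$ to it is at most $C|n(x)\cdot e_k|$. Every critical box lies within $Ch$ of one of these curves.

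Measure lengths in units of $h$, and let $Z$ be the set of $y\in\mathbb R^3$ for which the box $y+(0,p+1)^3$ meets $\Omega$ and is critical. This set is covered by $C/h$ unit balls. In each of them, the maximum of $F$ over the box increases at a rate of at least $\frac12$ when $y$ moves in a fixed direction, namely that of $\nabla F$ at the center. On $Z$ this maximum lies in $(0,\theta h)$. Each ball thus contributes a volume of at most $C\theta h$, and $|Z|\le C\theta$. The number of critical indices, averaged over the shifts, equals $|Z|$. Hence assumption 2 fails for at most a fraction $C\theta$ of the shifts.

\begin{corollary}\label{cor:generic}
In the setting of Theorem~\ref{thm:main}, the following hold for $h\le h_0$.
\begin{enumerate}
\item[(i)] If $d=2$, then for almost every orientation \eqref{eq:main} holds with $C_*$ independent of $h$ and of the shift.
\item[(ii)] If the second fundamental form is definite at every point of $\Gamma$, then \eqref{eq:main} holds with $C_*$ independent of $h$, of the shift and of the orientation.
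\item[(iii)] If $d=3$, then for almost every orientation and every $\varepsilon\in(0,1]$, \eqref{eq:main} holds with $C_*=C\varepsilon^{-s}$ for all shifts outside an $h$-dependent set of relative measure at most $\varepsilon$.
\end{enumerate}
In (i) and (iii) the constants and $h_0$ may depend on the orientation.
\end{corollary}

In case (iii), consider nested meshes with $h=2^{-m}$ and a common vertex. The Borel--Cantelli lemma with $\varepsilon=m^{-2}$ shows that, for almost every choice of this vertex and $u\in W^{p+1,\infty}(\Omega)$, the largest stress error is $O(h^p|\log h|^{2s})$.

\section{Counterexamples: unbounded gradients for smooth data}\label{sec:counter}
In each example the problem is scalar and $h$ is small but fixed. The shift depends on a parameter $\varepsilon$ and converges as $\varepsilon\to0$. We use mesh coordinates, and the origin will be a vertex that tends to a point $z_0\in\Gamma$. Constants may now depend on $h$, and $\sim$ denotes two-sided bounds that are uniform in $\varepsilon$.

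The first two examples concern \eqref{eq:problem} with $\varrho=1$, and use the same exact solution. Given $\delta>0$, let $u$ be the function $(x-z_0)\cdot e_2$ multiplied by a smooth cutoff around $z_0$ of small radius, so that
\[
\nabla u(z_0)=e_2,\qquad\|u\|_{H^1(\Omega)}\le\delta .
\]
This function is fixed relative to $\Omega$ and solves \eqref{eq:problem} for smooth data. Call a cell \emph{large} if its intersection with $\Omega$ contains a ball of radius independent of $\varepsilon$. By the global $H^1$-bound, the polynomial that represents $u_h$ on a large cell has coefficients of size $O(\delta)$.

\subsection{Exceptional shifts in three dimensions}\label{sec:cusp}
Suppose that at some point of $\Gamma$
\begin{equation}
\partial_1\psi=\partial_1^2\psi=0,\qquad\partial_1^3\psi\;\partial_2\psi\;\partial_3\psi\ne0,\qquad\partial_2\psi\,\partial_1\partial_3\psi\ne\partial_3\psi\,\partial_1\partial_2\psi .
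\label{eq:cusp}
\end{equation}
Seen along $e_1$, the outline of $\Omega$ then has a cusp. The conditions do not depend on the choice of defining function, and the surface $x_1^3+x_1x_2-x_2-x_3=0$ satisfies them at the origin. They imply that $(\psi,\partial_1\psi,\partial_1^2\psi)$ has an invertible Jacobian. Such a point therefore persists under small changes of the domain and of the orientation. After reflections we may assume $\partial_1^3\psi>0$ and $\partial_2\psi,\partial_3\psi<0$.

We apply the implicit function theorem to the divided differences of orders $0$, $1$ and $2$ of $\psi$ in $x_1$. It provides a line parallel to $e_1$ on which $\psi$ has three zeros at any prescribed small mutual distances. We can thus shift the mesh so that
\[
F(x_1,0,0)=U_\varepsilon(x_1)\,\big(x_1+\varepsilon^{4/3}\big)\big((x_1+\tfrac12)^2-\varepsilon^2\big),\qquad U_\varepsilon\sim1\ \text{ for }|x_1|\le p+1 .
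\]
Let $\phi$ be the B-spline with index $(-p-1,0,0)$. Its support lies in $T=(-1,0)\times(0,1)^2$, where $\phi$ is a positive multiple of $|x_1x_2x_3|^p$. The support consists of a corner $S'$ of size $\varepsilon^{4/3}$ at the origin, and a cap $S''$ of length $2\varepsilon$ and width $\sim\varepsilon^2$ on the edge of $T$. Consequently
\begin{align*}
|S'|&\sim\varepsilon^4,&\sup_{S'}|\nabla\phi|&\sim\varepsilon^{4p-4/3},&\int_{S'}\partial_2\phi\dV&\sim\varepsilon^{4p+8/3},\\
|S''|&\sim\varepsilon^5,&\sup_{S''}|\nabla\phi|&\sim\varepsilon^{4p-2},&a(\phi,\phi)&\le C\varepsilon^{8p+1}.
\end{align*}
Every other B-spline that is nonzero on $T$ is also nonzero on one of the large cells $T+e_1$, $T-e_2$ and $T-e_3$. Thus $u_h=\xi\phi+w$ with $\xi\in\mathbb R$ and $\|w\|_{W^{1,\infty}(T)}\le C\delta$. Testing \eqref{eq:galerkin} with $\phi$ gives
\[
\xi\,a(\phi,\phi)=a(u-w,\phi)\ge\big(c-C\delta-o(1)\big)\varepsilon^{4p+8/3}-O(\varepsilon^{4p+3}).
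\]
For small $\delta$ we obtain $\xi\ge c\varepsilon^{5/3-4p}$, and so $\sup_{S''}|\nabla u_h|\ge c\varepsilon^{-1/3}$ for small $\varepsilon$. The load on the corner fixes the coefficient, and the large gradient appears in the cap.

\begin{proposition}
If $d=3$ and \eqref{eq:cusp} holds at a point of $\Gamma$, then for every $p\ge1$ and every small $h$ there is a smooth $u$ for which $\|\nabla(u-u_h)\|_{L^\infty(\Omega)}$ is unbounded over the shifts. The exceptional shifts in Corollary~\ref{cor:generic}(iii) can therefore not be omitted.
\end{proposition}

\subsection{Lagrange elements at a circular hole}\label{sec:lagrange}
Let $\Omega$ be a planar annulus, which satisfies assumption 1. Replace $\mathcal V_h$ by the continuous piecewise tensor product polynomials of degree $p\ge3$, and write $(x,y)$ for the coordinates. For a number $\gamma>1$ to be chosen, shift the mesh so that the lowest arc of the hole crosses $y=0$ at $x=\varepsilon$ and at $x=1-\varepsilon^\gamma$. The cell $T=(0,1)^2$ then meets $\Omega$ in two corners, $S'$ at the origin and $S''$ at $(1,0)$. The set $\varepsilon^{-1}S'$ tends to the triangle $\Delta=\{x>0,\ 0<y<\tau(1-x)\}$, whose slope $\tau>0$ tends to zero with $h$.

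The functions
\[
w_{ij}=x^i(1-x)^{p-i}y^j,\qquad1\le i\le p-1,\quad1\le j\le p,
\]
extended by zero outside $T$, belong to the space. The left, right and lower neighbors of $T$ are large. On $T$ we therefore have $u_h=w+\sum\xi_{ij}w_{ij}$, with a polynomial $w$ of size $O(\delta)$. Define
\[
\gamma_{ij}=\frac{i+j-1}{p-i+j-1},\qquad W_\gamma={\rm span}\{x^iy^j:\gamma_{ij}\le\gamma\},
\]
with $(i,j)$ in the above range. Let $P_\gamma$ be the projection onto $W_\gamma$ with respect to $\int_\Delta\nabla v\cdot\nabla v'\dV$.

For small $h$ we have $P_1y\ne P_\infty y$. To see this, stretch $\Delta$ in $y$ to the unit triangle, which preserves each $W_\gamma$. As $\tau\to0$, the normalized inner product tends to $\int\partial_yv\,\partial_yv'\dV$. This is definite on $W_\infty$, so the projections converge and it suffices to treat the limit. The polynomial $r=\partial_y(y-P_1y)$ equals one at $x=0$. It has degree at most $\lfloor p/2\rfloor\le p-2$ in $x$ and at most $p-1$ in $y$, so $xr\in\partial_yW_\infty$. If $P_1y=P_\infty y$, then $\int xr^2\dV=0$, which is impossible.

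Hence $\gamma\mapsto P_\gamma y$ jumps at some $\gamma_*>1$. Choose $\gamma\in(1,\gamma_*)$ so close to $\gamma_*$ that $P_\gamma y\ne P_{\gamma_*}y$ and
\begin{equation}
\gamma>\frac{i+j+1}{p-i+j+1}\qquad\text{whenever }\gamma_{ij}\le\gamma_* .
\label{eq:window}
\end{equation}
This is possible because the fraction is a mean of $\gamma_{ij}$ and $1$ with positive weights.

Suppose that $\nabla u_h$ stays bounded along a sequence $\varepsilon\to0$. After rescaling at either corner, the $w_{ij}$ tend to distinct nonconstant monomials. Boundedness on $S'$ and on $S''$ thus gives, respectively,
\[
\xi_{ij}\,\varepsilon^{i+j-1}=O(1),\qquad\xi_{ij}\,\varepsilon^{\gamma(p-i+j-1)}=O(1).
\]
The second bound forces $\xi_{ij}\varepsilon^{i+j-1}\to0$ if $\gamma_{ij}>\gamma$. Along a subsequence, $\nabla(u-u_h)$ evaluated at $(\varepsilon x,\varepsilon y)$ therefore tends to $\nabla(y-l-q)$, where $q\in W_\gamma$ and $l$ is linear with $|\nabla l|\le C\delta$. Testing \eqref{eq:galerkin} with $w_{ij}$ gives
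\[
0=\varepsilon^{i+j+1}\Big(\int_\Delta\nabla(y-l-q)\cdot\nabla(x^iy^j)\dV+o(1)\Big)+O\big(\varepsilon^{\gamma(p-i+j+1)}\big).
\]
By \eqref{eq:window}, $y-l-q$ is orthogonal to $W_{\gamma_*}$. Then $P_{\gamma_*}(y-l)=q=P_\gamma(y-l)$, which for small $\delta$ contradicts $P_\gamma y\ne P_{\gamma_*}y$.

\begin{proposition}
For $C^0$ tensor product elements of degree $p\ge3$ on an annulus, and every small $h$, there is a smooth $u$ for which $\|\nabla(u-u_h)\|_{L^\infty(\Omega)}$ is unbounded over the shifts.
\end{proposition}

\subsection{Nitsche's method with local stabilization}
We return to B-splines, let $d\in\{2,3\}$, and consider $-\Delta u=f$ with $u=0$ on $\Gamma$. The formulation of \cite{SIPIC} is $\mathcal F(u_h,v_h)=\int_\Omega fv_h\dV$, with the positive definite form
\[
\mathcal F(w,v)=\int_\Omega\nabla w\cdot\nabla v\dV+\int_\Gamma\big(\beta wv-w\partial_nv-v\partial_nw\big)\dS,\qquad
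\beta|_T=2\max_v\frac{\|\partial_nv\|^2_{L^2(\Gamma\cap T)}}{\|\nabla v\|^2_{L^2(\Omega\cap T)}} .
\]
The maximum is over the nonconstant tensor product polynomials of degree $p$.

Choose $z_0\in\Gamma$ such that all components of $n=n(z_0)$ are positive, and put the origin at $z_0-\varepsilon n$. Near $z_0$, all derivatives $\partial_kF$ are negative and of order one. As in Section~\ref{sec:shape}, every trimmed cell there lies between two cubes of comparable side $t\le1$. Thus $\beta|_T\le C/t$ and $\beta|_T\,|\Gamma\cap T|\le C$ on these cells.

The function $\phi=(x_1\cdots x_d)^p$ on $S=(0,1)^d\cap\Omega$, extended by zero, is a multiple of a B-spline. The set $\varepsilon^{-1}S$ tends to the simplex $\{x_k>0,\ n\cdot x<1\}$. Taking $v=(n\cdot x)^p$ in the definition of $\beta$ gives $\varepsilon\beta\ge2(2p+d-2)-o(1)$ on this cell. The integral of $(x_1\cdots x_d)^p$ over the section $n\cdot x=t$ of the positive orthant is proportional to $t^{dp+d-1}$. Differentiating in $t$ shows that $\varepsilon\int_\Gamma\partial_n\phi\dS=(dp+d-1+o(1))\int_\Gamma\phi\dS$. Since $2(2p+d-2)>dp+d-1$ for $d\in\{2,3\}$, we find
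\[
\mathcal F(1,\phi)\ge c\,\varepsilon^{dp+d-2}.
\]
Put $M=\sup_S|\nabla u_h|$. Then $|u_h-u_h(0)|\le C\varepsilon M$ on $S$, so that $|\mathcal F(u_h-u_h(0),\phi)|\le CM\varepsilon^{dp+d-1}$. Testing with $\phi$ yields
\begin{equation}
M\ge c\,|u_h(0)|/\varepsilon-O(\varepsilon).
\label{eq:nitsche}
\end{equation}

It remains to choose $f$ such that $u_h(0)$ does not tend to zero. Define $G_h\in\mathcal V_h$ by $\mathcal F(G_h,v)=v(0)$ for all $v\in\mathcal V_h$, so that $u_h(0)=\int_\Omega fG_h\dV$. A fixed B-spline $v$ with $v(0)>0$ has $\mathcal F(v,v)\le C$. The Cauchy--Schwarz inequality $v(0)^2\le G_h(0)\mathcal F(v,v)$ then gives $G_h(0)\ge c$. Let $\zeta\ge0$ be a nonzero smooth bump, fixed relative to $\Omega$ and supported in the cell $(-1,0)^d\subset\Omega$. On that cell $G_h$ is a polynomial. By equivalence of norms, $|\int_\Omega\zeta qG_h\dV|\ge c$ for at least one member $q$ of a fixed basis of the tensor product polynomials. One such $q$ serves for a sequence $\varepsilon\to0$, and we take $f=\zeta q$ in \eqref{eq:nitsche}.

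\begin{proposition}
For this Nitsche formulation on any smooth domain in dimension $d\in\{2,3\}$, every $p\ge1$ and every small $h$, there are a smooth $f$ and a sequence of shifts such that $\|\nabla(u-u_h)\|_{L^\infty(\Omega)}\ge c\,\eta^{-1/d}$. Here $\eta\to0$ is the volume fraction of a shape-regular trimmed cell.
\end{proposition}

\section{Concluding remarks}\label{sec:conclusion}
For maximally smooth B-splines and natural boundary conditions, Theorem~\ref{thm:main} supports the strategy of \cite{SIPIC} in the maximum norm. Under either of the assumptions of Section~\ref{sec:assumptions}, the unmodified Galerkin solution has stresses of optimal order in every trimmed cell, however large the condition number is.

The counterexamples concern the exact discrete solution, so no preconditioner can remove them. In Sections~\ref{sec:cusp} and \ref{sec:lagrange}, the cause is a function supported on two small pieces, one of which carries its load and the other its largest gradient. This mechanism differs from the two causes of ill-conditioning identified in \cite{SIPIC}, and it leaves the energy estimate intact.

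The analysis is limited to smooth boundaries, uniform meshes and exact integration, and we have not tracked the dependence of the constants on $p$. We have not proved a positive result for immersed Dirichlet boundaries, nor decided the case of quadratic $C^0$ elements. Domains with edges and corners, and locally refined splines, also remain to be treated.

\end{document}
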